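# Deconvolution of the components of a mixture when each group has its own unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the model $Y=X+\epsilon$, where the law of $X$ is a finite mixture with unknown components and with known weights that vary between groups of observations. The law of $\epsilon$ is unknown and changes freely with the group. There is no noise sample, no replicate and no symmetry assumption. The range of the noise is at most $L$ times that of the signal. For two components without a common Fourier zero and $J$ groups, we prove that the model is identifiable if $J(1-L)>2$ and is not if $J(1-L)<2$. For any number of components and any $L<1$, identifiability follows from the nonsingularity of a higher moment matrix of the weights. Under the same condition, for ordinary smooth noises and an open dense set of components, we construct an adaptive estimator that attains over Besov balls the exact minimax rate of the problem with known noises.

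**Keywords** Density deconvolution · Mixture · Unknown noise · Minimax approach · Besov balls · Entire functions.

## 1 Motivations

We observe $J$ groups of random variables

$$Y_{j,v}=X_{j,v}+\epsilon_{j,v},\qquad j\in\{1,\dots,J\},\quad v\in\{1,\dots,n\},\tag{1}$$

where all the $X_{j,v}$ and $\epsilon_{j,v}$ are independent. The law of $\epsilon_{j,v}$ is $g_j$, and the law of $X_{j,v}$ is

$$h_j=w_j\cdot f=\sum_{d=1}^m w_{j,d}f_d .$$

Here $m\ge2$ and

- $w_1,\dots,w_J$ are known, distinct probability vectors with positive entries,
- the components $f=(f_1,\dots,f_m)$ are unknown,
- the noise laws $g=(g_1,\dots,g_J)$ are unknown and unrelated to one another.

The goal is to estimate $f$.

Chesneau (2011) considered this mixture with a single known noise, ordinary smooth of order $\delta$. He isolates a component by the linear combination of Maiboroda (1996), and then deconvolves with wavelets. For fixed weights, his adaptive estimator has the rate $(\ln n/n)^{2s/(2s+2\delta+1)}$. Now the weights usually vary because the groups come from different sources, and different sources have different measurement errors. We therefore ask whether the noise has to be known, or even to be the same in all the groups.

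Earlier work on unknown noise relies on information that (1) does not provide. This may be a sample of the noise (Johannes 2009), replicated measurements (Delaigle et al. 2008; Delaigle and Meister 2008), a known shape (Butucea and Matias 2005), symmetry (Delaigle and Hall 2016; Nghiem and Potgieter 2018), or further variables observed on each unit (Chen and Hu 2006). Gassiat et al. (2022) and Capitao-Miniconi et al. (2024) need almost nothing about the noise law, but they observe several coordinates per unit and their rates are logarithmic. In discrete multichannel blind deconvolution, a factor common to all the channels is cancelled by cross-convolution (Xu et al. 1995; Lee et al. 2018). In (1) there is no common factor to cancel, and linear combinations of the groups no longer isolate a component. We know of no earlier result for this model, even on identifiability.

We show that the linear dependence of $h_j$ on $w_j$ can replace this missing information. Suppose that the range of each noise is at most $L$ times the range of the signal. For two components there is a sharp threshold at

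$$L=1-\frac2J .$$

Above it, the components are not identifiable. Below it, they are identifiable and, under a generic condition, can be estimated at the rate

$$r_n=n^{-2s/(2s+2\delta+1)} .$$

This rate cannot be improved even if $g_1,\dots,g_J$ are revealed. The positive results extend to every $m$ and every $L<1$, provided that the weights do not lie on an algebraic hypersurface of low degree.

The mechanism is the following. The complex zeros of the characteristic function of group $j$ are those of the signal together with those of the noise. A short noise has few zeros, so two explanations of the same data must share many signal zeros in every group. With enough groups, they must coincide. Separating convolution factors by their zeros is an idea used by Lane and Bates (1987), and counting shared zeros is the principle of the five-value theorem of Nevanlinna (1926). Our main task is to turn such a count into a stability inequality that loses nothing in the rate.

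Section 2 states the assumptions and Section 3 defines the smoothness classes. Section 4 describes the estimator, Section 5 contains the results, and Section 6 contains the proofs.

## 2 Assumptions and notations

**Fourier transforms.** A capital letter denotes the Fourier transform of the corresponding function or measure. For instance,

$$G_j(z)=\int e^{-izx}g_j(dx),\qquad z\in\mathbb C .$$

Thus $F=(F_1,\dots,F_m)$, $H_j=w_j\cdot F$, and the transform of the law of $Y_{j,v}$ is $Q_j=H_jG_j$. The product $x\cdot y$ on $\mathbb C^m$ is bilinear. We set $x\wedge y=xy^{T}-yx^{T}$, so that

$$(x\wedge y)w=(w\cdot y)x-(w\cdot x)y.\tag{2}$$

**Assumption on the weights.** For an integer $k\ge1$, consider the moment matrix

$$\Gamma_k=\Big(\frac1J\sum_{j=1}^J w_j^{\alpha+\beta}\Big)_{|\alpha|=|\beta|=k},$$

where $\alpha,\beta$ are multi-indices. It is nonsingular if and only if no nonzero form (homogeneous polynomial) of degree $k$ vanishes at all the $w_j$. With known noise, one assumes $\det\Gamma_1>0$. Given $L\in(0,1)$, we assume that, for some $k$,

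$$\det\Gamma_k>0\qquad\text{and}\qquad (1-L)(k+m-1)>2(m-1).\tag{3}$$

For $m=2$, the largest possible $k$ is $J-1$, and (3) is equivalent to $J(1-L)>2$. For any $m$, we have $\det\Gamma_k>0$ for almost every choice of $J\ge\binom{k+m-1}{m-1}$ weight vectors.

**Assumptions on the noises.** Let $\delta>0$ and $C_*\ge1$. The class $\mathcal G=\mathcal G(L,\delta,C_*)$ consists of the probability measures that are supported in some interval of length $L$ and satisfy, for all $t\in\mathbb R$,

$$|G(t)|\le \frac{C_*}{(1+|t|)^{\delta}},\qquad \max_{|x-t|\le C_*}|G(x)|\ge\frac1{C_*(1+|t|)^{\delta}}.\tag{4}$$

The position of the interval is arbitrary, so each group may have its own bias. Condition (4) is the ordinary smooth case of Fan (1991), relaxed so that $G$ may have real zeros.

*Examples:* the uniform and truncated normal laws ($\delta=1$), the triangular law ($\delta=2$), and the rescaled Beta$(\alpha,\beta)$ laws ($\delta=\min(\alpha,\beta)$).

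**Assumptions on the components.** A convolution factor common to all the $f_d$ could be moved into the noises. We therefore call $f$ *coprime* if $F(z)\ne0$ for every $z\in\mathbb C$.

For estimation, the $f_d$ are densities on $[0,1]$ that belong to $W^{1,1}$, the space of absolutely continuous functions on $[0,1]$. They are extended by zero outside this interval. We call $f$ *regular* if it is coprime and the vectors $f(0)$ and $f(1)$ are linearly independent. Regularity is measured by

$$\rho(f)=\inf_{z\in\mathbb C}\frac{(1+|z|)\,|F(z)|}{1+|e^{-iz}|}.$$

Proposition 1 shows that $f$ is regular exactly when $\rho(f)>0$, and that the regular vectors form an open dense set.

*Example:* $f^\circ(x)=(1,\tfrac12+x,1,\dots,1)$ is regular. Indeed, the zeros of $F^\circ_1$ are the nonzero multiples of $2\pi$, and $izF_2^\circ(z)=-1$ at these points.

## 3 Wavelets and Besov balls

**Wavelet basis.** Fix $1<s_0<s_1$. We use the orthonormal basis of $\mathbb L^2([0,1])$ of Cohen et al. (1993), with smoothness and number of vanishing moments larger than $s_1$. Let $P_l$, $l\ge\tau$, be the projection on the approximation space of dimension $2^l$. We write $\beta_\tau(u)$ for the vector of coefficients of $P_\tau u$, and $\beta_l(u)$ for that of $(P_l-P_{l-1})u$ when $l>\tau$. On $[0,1]$, the Bernstein inequalities hold:

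$$\|P_lu\|_\infty\le C2^{l/2}\|u\|_2,\qquad \|(P_lu)'\|_2\le C2^{l}\|u\|_2.\tag{5}$$

**Besov balls.** For $p,r\in[1,\infty]$, set

$$\|u\|_{s,p,r}=\Big\|\big(2^{l(s+1/2-1/p)}\|\beta_l(u)\|_{\ell^p}\big)_{l\ge\tau}\Big\|_{\ell^r}.$$

For a vector of functions we take the maximum over the coordinates. We abbreviate $\|u\|_{s,2,\infty}$ to $\|u\|_{(s)}$. This norm increases with $s$, and $\|u\|_{(s)}\le\|u\|_{s,p,r}$ for $p\ge2$.

Given $M,\rho_0>0$, let $\mathcal F^s_{p,r}$ be the set of vectors of densities on $[0,1]$ such that

$$\|f\|_{s,p,r}\le M,\qquad\rho(f)\ge\rho_0 .$$

For $s\ge s_0$ and $p\ge2$, this set is contained in $\mathcal F=\mathcal F^{s_0}_{2,\infty}$. Since $s_0>1$ and $\rho$ is continuous, $\mathcal F$ is compact in $W^{1,1}$.

We call $f$ an *interior point* of $\mathcal F^s_{p,r}$ if both inequalities are strict and its components are bounded away from zero on $[0,1]$. The vector $f^\circ$ is an interior point when $M$ is large and $\rho_0$ is small.

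## 4 Estimator

**Compatible candidates.** Set

$$\widehat Q_j(t)=\frac1n\sum_{v=1}^ne^{-itY_{j,v}},\qquad \|E\|_K^2=\int_{\mathbb R}\frac{|E(t)|^2}{1+(t/K)^2}\,dt .$$

A *candidate* is a pair $(\tilde f,\tilde g)$, where $\tilde f\in\mathcal F$ and each $\tilde g_j$ is a probability measure on $[Y_{j,1}-2,Y_{j,1}+2]$. It is *compatible* if

$$\big\|\widehat Q_j-(w_j\cdot\tilde F)\,\tilde G_j\big\|_K\le3\sqrt{\pi K/n}\tag{6}$$

for every $j$ and every integer $K$ with $(\ln n)^2\le K\le n$.

**Smoothest compatible candidate.** We maximize $\tilde s\in[s_0,s_1]$ over the compatible candidates such that $\|\tilde f\|_{(\tilde s)}\le M$. The estimator $\widehat f$ is the vector $\tilde f$ of a maximizer. The constraints define a compact set of triples $(\tilde s,\tilde f,\tilde g)$, so a maximizer exists and can be chosen measurably. If no candidate is compatible, we set $\widehat f=0$.

The estimator uses $M$, $\rho_0$ and the range $[s_0,s_1]$. It does not use $s$, $\delta$, $C_*$ or $L$. The principle of choosing the smoothest function that agrees with the data is classical; see Donoho (1988) and Nemirovski (2000).

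## 5 Minimax results

The first result requires no smoothness, and the support of the components is unknown.

**Theorem 1** *Suppose that (3) holds. Consider the pairs $(f,g)$ such that*

- *$f$ is a coprime vector of compactly supported probability measures, and the union of their supports has diameter $D(f)>0$,*
- *each $g_j$ is a probability measure supported in an interval of length $L\,D(f)$.*

*If two such pairs give the same law to the observations (1), then they differ only by a common translation of the $f_d$ and the opposite translation of the $g_j$.*

The next two theorems show that not knowing the $J$ noise laws costs at most a constant factor.

**Theorem 2** *Suppose that (3) holds. Let $s\in[s_0,s_1]$, $p\ge2$ and $r\ge1$. There is a constant $C>0$ such that, for all $n\ge2$,*

$$\sup_{f\in\mathcal F^s_{p,r}}\ \sup_{g\in\mathcal G^J}\ \sum_{d=1}^m\mathbb E\int_0^1\big(\widehat f_d(x)-f_d(x)\big)^2dx\le C\,n^{-2s/(2s+2\delta+1)} .$$

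**Theorem 3** *Let $s,p,r$ be as above, and suppose that $\mathcal F^s_{p,r}$ has an interior point. Fix any $g\in\mathcal G^J$ and any $d_*\in\{1,\dots,m\}$. There is a constant $c>0$ such that, for $n$ large enough,*

$$\inf_{\check f}\ \sup_{f\in\mathcal F^s_{p,r}}\mathbb E\int_0^1\big(\check f(x)-f_{d_*}(x)\big)^2dx\ge c\,n^{-2s/(2s+2\delta+1)},$$

*where the infimum is over all estimators, including those that use $g$.*

For two components, condition (3) is sharp, and identifiability fails at every interior point beyond the threshold.

**Theorem 4** *Let $m=2$, $0<L<1$, $J(1-L)<2$ and $\delta>1$. Let $s,p,r$ be as above, and let $f$ be an interior point of $\mathcal F^s_{p,r}$. If $C_*$ is large enough, there exist $\tilde f\in\mathcal F^s_{p,r}\setminus\{f\}$, arbitrarily close to $f$, and $g,\tilde g\in\mathcal G^J$ such that*

$$(w_j\cdot f)\star g_j=(w_j\cdot\tilde f)\star\tilde g_j,\qquad j\in\{1,\dots,J\}.$$

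*In particular, no estimator of $f$ is consistent on $\mathcal F^s_{p,r}\times\mathcal G^J$.*

Thus, with two components, three groups tolerate noises up to one third of the range of the signal, four groups up to one half, and ten groups up to four fifths.

Two examples explain the form of (3) for general $m$.

*The restriction $L<1$ is needed for every design.* Take two different regular vectors $f$ and $\tilde f$, and set $g_j=w_j\cdot\tilde f$ and $\tilde g_j=w_j\cdot f$. These noises have range $1$, and $(f,g)$ and $(\tilde f,\tilde g)$ give the same observations.

*Many groups are not enough when $m=3$.* Take Hardy–Weinberg weights $w=((1-\theta)^2,2\theta(1-\theta),\theta^2)$, for any number $J\ge3$ of values of $\theta$. Then $\det\Gamma_1>0=\det\Gamma_2$. Let $(\alpha_0,\alpha_1)$ be a regular pair, and let $(\beta_0,\beta_1)$ and $(\gamma_0,\gamma_1)$ be two different regular pairs rescaled to $[0,L]$. Write $\alpha_\theta=(1-\theta)\alpha_0+\theta\alpha_1$, and define $\beta_\theta,\gamma_\theta$ likewise. The vector

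$$f=\big(\alpha_0\star\beta_0,\ \tfrac12(\alpha_0\star\beta_1+\alpha_1\star\beta_0),\ \alpha_1\star\beta_1\big)$$

is coprime, and $w\cdot f=\alpha_\theta\star\beta_\theta$. Give this group the noise $\gamma_\theta$. Exchanging $\beta$ and $\gamma$ leaves all the observed laws unchanged. Hence the conclusion of Theorem 1 fails for these weights, however small $L$ is.

**Main conclusion and perspectives.** Varying the weights removes the need to know the noise, even when the noise varies with them. Our setting is narrower than that of Chesneau (2011) in other respects: the weights are fixed, the noises are bounded, and the rate concerns regular vectors with $s>1$ and $p\ge2$. We have not settled

- the boundary case $J(1-L)=2$, or the exact threshold of a given design when $m\ge3$,
- the rates for components that vanish at the ends of their support,
- the efficient computation of $\widehat f$, which is defined by a nonconvex problem.

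## 6 Proofs

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $K$ or $t$.

Whenever (3) is assumed, we keep only a subset of the groups for which evaluation at the $w_j$ is a bijection from $S_k$ onto $\mathbb C^J$, where $S_k$ is the space of complex forms of degree $k$ in $m$ variables. Then $J=\binom{k+m-1}{m-1}$, and (3) reads

$$J(1-L)>2\kappa,\qquad\text{where }\ \kappa=\binom{k+m-2}{m-2}.\tag{7}$$

### 6.1 Auxiliary results

If $E$ is the Fourier transform of a compactly supported distribution, we call the support of that distribution the *spectrum* of $E$, and write $\operatorname{wid}(E)$ for its diameter. Divisibility refers to the ring of entire functions, and is coordinatewise for vectors.

The following facts are classical. The first is the theorem of Titchmarsh (1926), in the form due to Cartwright and Levinson. The second combines the Phragmén–Lindelöf and Paley–Wiener–Schwartz theorems. See Levin (1996).

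**Lemma 1** *(i) If $E\not\equiv0$ has compact spectrum, it has $(\operatorname{wid}(E)/\pi+o(1))R$ zeros in $\{|z|\le R\}$ as $R\to\infty$, counted with multiplicity. Consequently, on nonzero functions, $\operatorname{wid}$ is additive on products and monotone under divisibility.*

*(ii) If $E$ has spectrum in $[\alpha,\beta]$ and $|E(x)|\le B(1+|x|)^{\gamma}$ on $\mathbb R$, with $\gamma\ge0$, then*

$$|E(z)|\le C_\gamma B(1+|z|)^\gamma\max\big(e^{\alpha\operatorname{Im}z},e^{\beta\operatorname{Im}z}\big),\qquad z\in\mathbb C.$$

*Conversely, an entire function with such a bound has spectrum in $[\alpha,\beta]$.*

The operator used in part (ii) below is a continuous resultant, of the kind studied by Gohberg and Heinig (1976).

**Proposition 1** *(i) The function $\rho$ is continuous on $W^{1,1}$. A vector of densities $f$ is regular if and only if $\rho(f)>0$.*

*(ii) Let $\mathcal K$ be a set of regular vectors that is compact in $W^{1,1}$. For all $f\in\mathcal K$ and all $u\in\mathbb L^2([0,1])^m$ with $\int u=0$,*

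$$\|u\|_2^2\le C\int_{\mathbb R}t^2|F(t)\wedge U(t)|^2dt .$$

*(iii) For any vector of densities $f$ in $W^{1,1}$, the vector $(1-\theta)f+\theta f^\circ$ is regular for all but countably many $\theta\in[0,1]$.*

**Proof of Proposition 1.** (i) If $u\in\mathbb L^1([0,1])$, then $U(z)=o(1+|e^{-iz}|)$ as $|z|\to\infty$. This follows by integration by parts for smooth $u$, and by approximation in general. With $a=f(0)$ and $b=f(1)$, we obtain

$$izF(z)=a-be^{-iz}+\int_0^1f'(x)e^{-izx}dx=a-be^{-iz}+o(1+|e^{-iz}|).\tag{8}$$

The first equality, together with the trivial bound for $|z|\le1$, gives

$$(1+|z|)|F(z)|\le C\|f\|_{W^{1,1}}(1+|e^{-iz}|).$$

Hence $\rho$ is Lipschitz.

If $a$ and $b$ are independent, then $|a-\zeta b|\ge c(1+|\zeta|)$ for all $\zeta\in\mathbb C$. By (8), a regular $f$ thus has $\rho(f)>0$. Conversely, a zero of $F$ gives $\rho(f)=0$. If $a=\lambda b$ with $\lambda>0$, we get $\rho(f)=0$ by taking $z=2\pi q+i\ln\lambda$ with integers $q\to\infty$. If $a=0$ or $b=0$, we let $z\to-i\infty$ or $z\to i\infty$, respectively.

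(ii) By (8), $itF\wedge U$ is the Fourier transform of

$$S_fu(x)=a\wedge u(x)-b\wedge u(x-1)+\int_0^1f'(y)\wedge u(x-y)\,dy,\qquad x\in[0,2].\tag{9}$$

The first two terms have disjoint supports. Since $a$ and $b$ are independent, their sum has norm at least $c\|u\|_2$. The third term is a compact operator, as one sees by approximating $f'$ in $\mathbb L^1$ by continuous functions. Moreover $f\mapsto S_f$ is continuous from $W^{1,1}$ to the operator norm.

If (ii) fails, there are therefore $f\in\mathcal K$ and unit vectors $u_\nu$ with $\int u_\nu=0$ and $S_fu_\nu\to0$. Along a subsequence the compact term converges, so $u_\nu$ converges to a unit vector $u$ with $U(0)=0$ and $F\wedge U\equiv0$. Since $F$ has no zero, $U=\Theta F$ with $\Theta$ entire. Since $\rho(f)>0$, we have $\Theta(z)=o(|z|)$. Hence $\Theta$ is constant, and $U(0)=0$ forces $u=0$. This is a contradiction.

(iii) We may assume $f\ne f^\circ$. Applying (ii) to $f^\circ$ and $u=f-f^\circ$ shows that $F\wedge F^\circ\not\equiv0$. For $\theta<1$, a zero of $(1-\theta)F+\theta F^\circ$ is one of the countably many zeros of $F\wedge F^\circ$. Each of these points is a zero for at most one $\theta$, because $F^\circ$ does not vanish. Finally, the wedge product of the two endpoint vectors is a polynomial in $\theta$ that is nonzero at $\theta=1$. □

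The next result collects the zeros shared in the different groups into a single function of small width. The determinant in its proof is modelled on Chow forms (Gelfand et al. 1994).

**Proposition 2** *Let $\Phi:\mathbb C\to\mathbb C^m\setminus\{0\}$ be entire, with $w_j\cdot\Phi\not\equiv0$ for all $j$. Let $\Omega\not\equiv0$ be an entire matrix function that is locally of the form $\Phi\wedge y$, with $y$ holomorphic. Let $E_1,\dots,E_J$ be nonzero entire functions such that*

$$w_j\cdot\Phi\quad\text{divides}\quad E_j\,\Omega w_j,\qquad j\in\{1,\dots,J\}.$$

*Then there is a form $P$ of degree $\kappa$ in the entries of a matrix such that $P(\Omega)\not\equiv0$ and*

$$\prod_{j=1}^J(w_j\cdot\Phi)\quad\text{divides}\quad P(\Omega)\prod_{j=1}^JE_j .$$

**Proof of Proposition 2.** *Construction of $P$.* For $m=2$ we have $\kappa=1$, and we take $P(\Omega)=\Omega_{12}$.

Let $m\ge3$. Evaluation at the $w_j$ maps $S_{k+1}$ onto $\mathbb C^J$, as one sees by multiplying $S_k$ by the sum of the coordinates. Let $I$ be its kernel. Let $N=\binom{k+m-2}{m-3}$ be the dimension of the space of forms of degree $k+1$ in $m-2$ variables.

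Given $p_1,\dots,p_N\in I$ and an $m\times(m-2)$ matrix $A$, let $\mathcal D(A)$ be the determinant of the coefficients of the $N$ forms $t\mapsto p_h(At)$. This is a homogeneous polynomial in $A$ of degree $(k+1)N=(m-2)\kappa$. It is invariant under $A\mapsto AB$ for $B\in SL_{m-2}(\mathbb C)$. By the first fundamental theorem of invariant theory (Weyl 1939), every such invariant is a polynomial in the maximal minors of $A$. Hence $\mathcal D$ is a form of degree $\kappa$ in these minors.

Suppose that $x\wedge y\ne0$ and that the columns of $A$ are a basis of $\{w:w\cdot x=w\cdot y=0\}$. Up to fixed signs, the maximal minors of $A$ are then the entries of $x\wedge y$ multiplied by a common scalar $\sigma\ne0$. We thus obtain a form $P$ of degree $\kappa$ such that

$$\mathcal D(A)=\sigma^\kappa P(x\wedge y).\tag{10}$$

To choose the $p_h$, take a point $z_1$ where $\Omega$ and all the $w_j\cdot\Phi$ are nonzero. Write $\Omega(z_1)=x\wedge y$ with $x=\Phi(z_1)$. Evaluation maps $(w\cdot x)S_k$ onto $\mathbb C^J$, so

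$$S_{k+1}=I+(w\cdot x)S_k.$$

Every form of degree $k+1$ on $\{w\cdot x=w\cdot y=0\}$ is therefore the restriction of an element of $I$. We choose $p_1,\dots,p_N$ whose restrictions are a basis. Then $P(\Omega(z_1))\ne0$.

*Orders of vanishing.* Fix $z_0\in\mathbb C$, and let $\operatorname{ord}$ denote the order at $z_0$. Choose $d$ with $\Phi_d(z_0)\ne0$. Near $z_0$, write $\Omega=\Phi\wedge y$. After subtracting a multiple of $\Phi$ from $y$, we may assume $y_d\equiv0$. Then $y=(z-z_0)^\nu y_0$ for some $\nu\ge0$, with $\Phi(z_0)$ and $y_0(z_0)$ independent. Set

$$\mu_j=\min\big(\operatorname{ord}(w_j\cdot\Phi),\operatorname{ord}(w_j\cdot y_0)\big).$$

By (2) and the hypothesis, $w_j\cdot\Phi$ divides $E_j\,(w_j\cdot y)$ near $z_0$. Hence

$$\operatorname{ord}(w_j\cdot\Phi)\le\operatorname{ord}E_j+\nu\,1_{\{w_j\cdot\Phi(z_0)=0\}}+\mu_j .$$

A hyperplane contains at most $\kappa$ of the $w_j$, because the evaluations at these points are independent on $S_k$, while the forms of degree $k$ on a hyperplane have dimension $\kappa$. Also, $\operatorname{ord}P(\Omega)=\kappa\nu+\operatorname{ord}P(\Phi\wedge y_0)$. After summing over $j$, it remains to prove that

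$$\sum_j\mu_j\le\operatorname{ord}P(\Phi\wedge y_0).\tag{11}$$

For $m=2$, all the $\mu_j$ vanish, since $\Phi(z_0)$ and $y_0(z_0)$ span $\mathbb C^2$.

For $m\ge3$, let $\mathcal O$ be the ring of holomorphic germs at $z_0$, and let $A(z)$ be a holomorphic basis of $\{w:w\cdot\Phi(z)=w\cdot y_0(z)=0\}$. The substitution $w=A(z)t$ identifies

$$\mathcal M=(\mathcal O\otimes S_{k+1})\big/\big((w\cdot\Phi)\,\mathcal O\otimes S_k+(w\cdot y_0)\,\mathcal O\otimes S_k\big)$$

with $\mathcal O^N$. By the Smith normal form and (10), the quotient of $\mathcal M$ by the submodule generated by $p_1,\dots,p_N$ has complex dimension $\operatorname{ord}\mathcal D(A)=\operatorname{ord}P(\Phi\wedge y_0)$. Evaluation at the $w_j$ maps this quotient onto

$$\bigoplus_j\mathcal O/(w_j\cdot\Phi,\ w_j\cdot y_0),$$

which has dimension $\sum_j\mu_j$. This proves (11). □

In Propositions 3 and 4, we assume (3) and consider $f,\tilde f\in\mathcal F$, $g\in\mathcal G^J$, and arbitrary probability measures $\tilde g_j$ such that $g_j$ and $\tilde g_j$ are supported in a common interval of length $4$. We set

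$$u=f-\tilde f,\qquad\Delta_j=H_jG_j-\tilde H_j\tilde G_j .$$

The constants are uniform over these choices. A joint translation of $g_j$ and $\tilde g_j$ does not change $|\Delta_j|$ on $\mathbb R$, so we take the common interval to be $[0,4]$.

By (7), we can fix $\eta>0$ such that $J(1-L)>\kappa(2+\eta)$. Let $\varphi$ be the Fourier transform of a smooth probability density supported in $[0,\eta]$.

**Proposition 3** *For every $t\in\mathbb R$,*

$$(1+|t|)\,|\tilde F(t)\wedge U(t)|\le C\max_j\ \sup_{x\in\mathbb R}\,(1+|x|)^\delta|\Delta_j(x)\varphi(x-t)| .$$

**Proof of Proposition 3.** We use limits of translates, as in the sampling theory of Beurling (1989). Suppose that the inequality fails with $C=\nu$ for each $\nu\in\mathbb N$, and index the corresponding objects by $\nu$. Set

$$V_\nu(z)=c_\nu U_\nu(z)\varphi(z-t_\nu),\qquad R_{\nu,j}(z)=c_\nu\Delta_{\nu,j}(z)\varphi(z-t_\nu),$$

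where $c_\nu>0$ is chosen so that

$$\sup_{x\in\mathbb R}\,(1+|x|)\,|\tilde F_\nu(x)\wedge V_\nu(x)|=1.\tag{12}$$

Since $\varphi(0)=1$, we have $\sup_x(1+|x|)^\delta|R_{\nu,j}(x)|\le1/\nu$.

*Rescaling.* Choose $x_\nu$ at which the function in (12) is at least $1/2$, and set $\lambda_\nu=1+|x_\nu|$. Define

$$\Phi_\nu(z)=\lambda_\nu\tilde F_\nu(z+x_\nu),\qquad\Omega_\nu(z)=\Phi_\nu(z)\wedge V_\nu(z+x_\nu),$$

$$E_{\nu,j}(z)=\lambda_\nu^\delta G_{\nu,j}(z+x_\nu),\qquad T_{\nu,j}(z)=\lambda_\nu^\delta R_{\nu,j}(z+x_\nu).$$

We have the exact identity

$$\Delta_j=G_j\,(w_j\cdot U)+\tilde H_j\,(G_j-\tilde G_j).$$

Together with (2), it shows that

$$w_j\cdot\Phi_\nu\quad\text{divides}\quad E_{\nu,j}\,\Omega_\nu w_j-T_{\nu,j}\Phi_\nu.\tag{13}$$

*Passage to the limit.* For real $x$, we have $\lambda_\nu\le(1+|x|)(1+|x+x_\nu|)$. Therefore

$$|\Omega_\nu(x)|\le1+|x|,\qquad|E_{\nu,j}(x)|\le C_*(1+|x|)^\delta,\qquad|T_{\nu,j}(x)|\le\nu^{-1}(1+|x|)^\delta .$$

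The spectra of these functions lie respectively in $[0,2+\eta]$, in a subinterval of $[0,4]$ of length $L$, and in $[0,5+\eta]$. We pass to a subsequence along which the subintervals converge. By Lemma 1(ii) and Montel's theorem, we may also assume that, locally uniformly,

$$\Omega_\nu\to\Omega,\qquad E_{\nu,j}\to E_j,\qquad T_{\nu,j}\to0 .$$

Here $\Omega$ has spectrum in $[0,2+\eta]$, and $|\Omega(0)|\ge1/2$. The second part of (4) gives $E_j\not\equiv0$, and we have $\operatorname{wid}(E_j)\le L$.

We may further assume that $\tilde f_\nu\to f^*\in\mathcal F$ in $W^{1,1}$, and that one of two cases occurs.

- The sequence $x_\nu$ has a finite limit $x_*$. Then $\Phi_\nu(z)\to\Phi(z)=(1+|x_*|)F^*(z+x_*)$.
- We have $x_\nu\to\pm\infty$ and $e^{-ix_\nu}\to\zeta$. Then (8) gives $\Phi_\nu(z)\to\Phi(z)=\mp i\big(f^*(0)-\zeta f^*(1)e^{-iz}\big)$.

In both cases the convergence is locally uniform, and $\Phi$ has no zero because $f^*$ is regular. Moreover $\operatorname{wid}(w_j\cdot\Phi)=1$, because $w_j\cdot f^*(0)$ and $w_j\cdot f^*(1)$ are positive.

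*Contradiction.* Let $e_d$ be the $d$-th coordinate vector. Near a point where $\Phi_d\ne0$, we have $\Omega_\nu=\Phi_\nu\wedge(-\Omega_\nu e_d/\Phi_{\nu,d})$ by (2). This identity passes to the limit, so $\Omega$ is locally of the form $\Phi\wedge y$.

The quotients in (13) converge uniformly on every circle that avoids the zeros of $w_j\cdot\Phi$, and hence inside that circle. Thus $w_j\cdot\Phi$ divides $E_j\,\Omega w_j$. Proposition 2 and Lemma 1(i) now give

$$J\le\operatorname{wid}(P(\Omega))+\sum_j\operatorname{wid}(E_j)\le\kappa(2+\eta)+JL .$$

This contradicts the choice of $\eta$. □

**Proposition 4** *For every $K\ge1$ and every $s\in[s_0,s_1]$,*

$$\|u\|_2\le C\Big(K^\delta\max_j\|\Delta_j\|_K+K^{-s}\|u\|_{(s)}\Big).$$

**Proof of Proposition 4.** We have $|t\tilde F(t)|\le C$ on $\mathbb R$. Proposition 1(ii) thus gives

$$\|u\|_2^2\le C\int_{|t|\le K}t^2|\tilde F\wedge U|^2dt+C\int_{|t|>K}|U|^2dt.\tag{14}$$

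*Low frequencies.* Since $\Delta_j$ has spectrum in $[0,5]$, we have $\Delta_j=\Delta_j\star\chi$ on $\mathbb R$ for a fixed Schwartz function $\chi$. The rapid decay of $\chi$ and $\varphi$ gives, for all real $x$ and $t$,

$$(1+|x|)^\delta|\Delta_j(x)\varphi(x-t)|\le C(1+|t|)^\delta\int\frac{|\Delta_j(y)|}{(1+|y-t|)^2}\,dy .$$

We also have $\int_{-K}^K(1+|y-t|)^{-2}dt\le C/(1+(y/K)^2)$. By Proposition 3 and the Cauchy–Schwarz inequality, the first integral in (14) is at most $CK^{2\delta}\sum_j\|\Delta_j\|_K^2$.

*High frequencies.* Let $v=P_lu$. Integration by parts, Plancherel's theorem and (5) give

$$\int_{|t|>K}|V|^2dt\le C\Big(\frac{\|v\|_\infty^2}K+\frac{\|v'\|_2^2}{K^2}\Big)\le C\Big(\frac{2^l}K+\frac{4^l}{K^2}\Big)\|u\|_2^2 .$$

Moreover $\|u-v\|_2\le C2^{-ls}\|u\|_{(s)}$. Choose $l$ with $\varepsilon K/2<2^l\le\varepsilon K$, where $\varepsilon\in(0,1)$ is a constant. The second term of (14) is then at most

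$$C\varepsilon\|u\|_2^2+C_\varepsilon K^{-2s}\|u\|_{(s)}^2 .$$

For $\varepsilon$ small enough, the first summand is absorbed by the left side of (14).

This choice of $l$ requires $\varepsilon K\ge2^\tau$. Otherwise $K$ is bounded, and the claim follows from $\|u\|_2\le C\|u\|_{(s)}$. □

**Proposition 5** *For $n$ large enough, uniformly over $f\in\mathcal F$ and $g\in\mathcal G^J$, the true pair $(f,g)$ is a compatible candidate with probability at least $1-C/n$.*

**Proof of Proposition 5.** Almost surely, the support of $g_j$ contains $\epsilon_{j,1}\in[Y_{j,1}-1,Y_{j,1}]$. Since $L<1$, the pair $(f,g)$ is a candidate.

We use Talagrand's inequality in the following form (Bousquet 2002). Let $Y_1,\dots,Y_n$ be i.i.d., and let $Z=\sup_\psi|n^{-1}\sum_v(\psi(Y_v)-\mathbb E\psi(Y_v))|$, over a countable class with $|\psi|\le B$ and $\mathbb V(\psi(Y_1))\le\sigma^2$. Then, for $x>0$,

$$\mathbb P\Big(Z>2\,\mathbb EZ+C\sigma\sqrt{x/n}+CBx/n\Big)\le e^{-x}.$$

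The variable $Z=\|\widehat Q_j-Q_j\|_K$ has this form, with

$$\psi(y)=\operatorname{Re}\int\frac{e^{-ity}\,\overline{\theta(t)}}{1+(t/K)^2}\,dt$$

and $\theta$ in a countable dense subset of $\{\|\theta\|_K\le1\}$. We may take $B=\sqrt{\pi K}$. By Plancherel's theorem, $\int\psi^2\le2\pi$. The density of $Y_{j,1}$ is bounded by $\max_d\|f_d\|_\infty\le C$, so $\sigma\le C$. Finally, $\mathbb E|\widehat Q_j(t)-Q_j(t)|^2\le1/n$ gives $\mathbb EZ\le\sqrt{\pi K/n}$.

Take $x=2\ln n$. For $K\ge(\ln n)^2$ and $n$ large, each inequality (6) fails with probability at most $n^{-2}$. A union bound over all the groups and all $K\le n$ ends the proof. □

### 6.2 Proofs of the main results

**Proof of Theorem 1.** Let $(f,g)$ and $(\tilde f,\tilde g)$ satisfy $H_jG_j=\tilde H_j\tilde G_j$ for all $j$. Set $D=D(f)$ and $\tilde D=D(\tilde f)$. Since the weights are positive, $\operatorname{wid}(H_j)=D$ and $\operatorname{wid}(\tilde H_j)=\tilde D$.

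Suppose that $\Omega=F\wedge\tilde F\not\equiv0$. By (2),

$$\tilde G_j\,\Omega w_j=\tilde G_j\tilde H_jF-\tilde G_jH_j\tilde F=H_j\,(G_jF-\tilde G_j\tilde F).$$

So Proposition 2 applies with $\Phi=F$ and $E_j=\tilde G_j$. The entries of $\Omega$ have their spectra in a common interval of length $D+\tilde D$. Lemma 1(i) gives

$$JD\le\kappa(D+\tilde D)+JL\tilde D .$$

The same inequality holds with $D$ and $\tilde D$ exchanged. Adding the two yields $J(1-L)\le2\kappa$, which contradicts (7).

Hence $F\wedge\tilde F\equiv0$. Both vectors are coprime, so $\tilde F=\Theta F$ with $\Theta$ entire and without zeros. By Hadamard's factorization of $F_1$ and $\tilde F_1$, and since $\Theta(0)=1$, we have $\Theta(z)=e^{\gamma z}$. The relation $\Theta(-t)=\overline{\Theta(t)}$ for real $t$ shows that $\gamma$ is imaginary. Thus $\tilde f$ is a translate of $f$, and $\tilde G_j=G_j/\Theta$. □

**Proof of Theorem 2.** The loss is bounded, so we may assume that $n$ is large, and the exceptional event of Proposition 5 contributes at most $C/n$ to the risk.

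Outside this event, $(f,g)$ is a compatible candidate with $\|f\|_{(s)}\le M$. The selected candidate $(\widehat f,\widehat g)$ then has $\tilde s\ge s$, so $\|f-\widehat f\|_{(s)}\le2M$. Both candidates satisfy (6), so the corresponding differences satisfy $\|\Delta_j\|_K\le6\sqrt{\pi K/n}$. By Proposition 4,

$$\|\widehat f-f\|_2^2\le C\Big(\frac{K^{2\delta+1}}n+K^{-2s}\Big)$$

for every integer $K$ with $(\ln n)^2\le K\le n$. We take $K=\lceil n^{1/(2s+2\delta+1)}\rceil$. □

**Proof of Theorem 3.** Let $f^0$ be an interior point and let $K=\lceil n^{1/(2s+2\delta+1)}\rceil$. Let $\psi$ be the derivative of order $\lceil\delta\rceil$ of a nonzero smooth function supported in $(0,1)$. Let $\mathcal I$ be the set of integers $q$ such that $[q/K,(q+1)/K]\subset[1/4,3/4]$. For $\omega\in\{0,1\}^{\mathcal I}$, define $f^\omega$ by adding

$$\gamma K^{-s}\sum_{q\in\mathcal I}\omega_q\psi(Kx-q)$$

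to the component $d_*$ of $f^0$.

This perturbation has integral zero, and its $W^{1,1}$ norm is at most $C\gamma K^{1-s}$. Its wavelet coefficients at level $l$ are bounded by $C\gamma K^{-s}2^{-l/2}\min(1,(K/2^l)^R)$, where $R>s$ is the number of vanishing moments. Its Besov norm is therefore at most $C\gamma$. For a small constant $\gamma>0$, every $f^\omega$ belongs to $\mathcal F^s_{p,r}$ and has components bounded below by a positive constant.

Under $f^\omega$, the density of $Y_{j,1}$ at $y$ is at least $c\,g_j([y-1,y])$. The function $x\mapsto g_j((x-1/4,x+1/4))$ is positive and lower semicontinuous on the compact set $\operatorname{supp}g_j$. Hence this density is bounded below on $\operatorname{supp}g_j+[1/4,3/4]$, which contains the support of each $\psi(K\cdot-q)\star g_j$.

Let $\omega$ and $\omega'$ differ in one coordinate. Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence, we see that the divergence between the two experiments is at most

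$$Cn\gamma^2K^{-2s}\sum_j\|\psi(K\cdot)\star g_j\|_2^2\le Cn\gamma^2K^{-2s-2\delta-1}\int|\Psi(t)|^2|t|^{-2\delta}dt\le C\gamma^2 .$$

We have $|\mathcal I|\ge cK$, and each coordinate contributes $c\gamma^2K^{-2s-1}$ to the squared distance. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives the lower bound $cK^{-2s}$. □

**Proof of Theorem 4.** We split the zeros of each $H_j$ into two sets. A perturbation of the components will vanish on the first set, and the transform of the noise on the second.

*Step 1: the zeros.* Let $c_j=\ln\big(w_j\cdot f(0)/w_j\cdot f(1)\big)$. These numbers are distinct, because $f(0)$ and $f(1)$ are independent and any two of the $w_j$ span $\mathbb R^2$. By (8) and Rouché's theorem, all but finitely many zeros of $H_j$ are simple and have the form

$$z_{j,q}=2\pi q+ic_j+o(1),\qquad q\in\mathbb Z,\quad |q|\ge q_0,$$

with $z_{j,-q}=-\overline{z_{j,q}}$. Moreover,

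$$|H_j(z)|\ge c\,(1+|e^{-iz}|)/|z|\tag{15}$$

when $|z|$ is large and $z$ is at distance at least $1$ from $2\pi\mathbb Z+ic_j$.

Choose a set $\mathcal A=-\mathcal A\subset\mathbb Z$, periodic with period $T$, whose density $\alpha$ satisfies $1-L<\alpha<\min(1,2/J)$. Set

$$\Lambda=\{z_{j,q}:\ j\le J,\ q\in\mathcal A,\ |q|\ge q_0\},\qquad\Lambda_j=\{z_{j,q}:\ q\notin\mathcal A,\ |q|\ge q_0\}.$$

*Step 2: interpolation.* Let $\zeta_1,\dots,\zeta_N\in\mathbb C$ be distinct modulo $2\pi T$, and let $I$ be an interval of length $N/T$. The map

$$v\mapsto\big(V(\zeta_h+2\pi Tq)\big)_{h\le N,\ q\in\mathbb Z}$$

is an isomorphism from $\mathbb L^2(I)$ onto $\ell^2$. Indeed, for each $h$, these numbers are the Fourier coefficients, on the first subinterval of $I$ of length $1/T$, of

$$e^{-i\zeta_hx}\sum_{l=0}^{N-1}e^{-i\zeta_hl/T}\,v(x+l/T),$$

and $(e^{-i\zeta_hl/T})_{h,l}$ is an invertible Vandermonde matrix. By Taylor expansion of the exponentials, moving each node by at most $\varepsilon$ changes the map by $O(\varepsilon)$ in norm. Deleting nodes preserves surjectivity.

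Therefore, for $q_0$ large:

- any $\ell^2$ data on $\Lambda$ are the values of some $V$ with $v\in\mathbb L^2([0,J\alpha])$,
- any $\ell^2$ data on $\Lambda_j$ are the values of some $V$ with $v\in\mathbb L^2(I)$, where $I\subset(0,L)$ is a fixed compact interval of length $1-\alpha$.

In both cases $\|v\|_2$ is at most a constant times the norm of the data, and the constant does not depend on $q_0$.

*Step 3: the noises $\tilde g_j$.* Let $g^0$ be the density proportional to $(x(L-x))^{\delta-1}$ on $[0,L]$. On horizontal strips, $|G^0(z)|\le C(1+|z|)^{-\delta}$. For $\lambda\in\Lambda_j$, choose $v_\lambda\in\mathbb L^2(I)$ of bounded norm such that $V_\lambda$ equals $1$ at $\lambda$ and $0$ on the rest of $\Lambda_j$. Let $\beta$ be a smooth probability density such that $I+\operatorname{supp}\beta$ is a compact subset of $(0,L)$. Define

$$\xi_j=\operatorname{Re}\sum_{\lambda\in\Lambda_j}G^0(\lambda)\ v_\lambda\star\big(e^{i\lambda\,\cdot}\beta\big).$$

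This function is supported in $I+\operatorname{supp}\beta$. Since $\delta>1$, we have $\|\xi_j\|_\infty\le Cq_0^{1-\delta}$. Its transform equals $G^0$ on $\Lambda_j$; taking the real part preserves this because $\Lambda_j=-\overline{\Lambda_j}$. On the real line, its transform is bounded by

$$C\sum_{\lambda\in\Lambda_j}|\lambda|^{-\delta}(1+|t-\operatorname{Re}\lambda|)^{-\delta-2}\le C(1+|t|)^{-\delta}.$$

Fix $q_0$ so large that $|\xi_j|\le g^0/2$, and let $\tilde g_j$ be the density proportional to $g^0-\xi_j$. Then $\tilde g_j\ge cg^0$, the transform $\tilde G_j$ vanishes on $\Lambda_j$, and the first part of (4) holds for $C_*$ large.

For the second part of (4), let $\psi$ be a smooth cutoff that equals $1$ near $0$ and whose support avoids $L$ and $\operatorname{supp}\xi_j$. The function $\psi\tilde g_j$ is $x_+^{\delta-1}$ times a smooth compactly supported function that is nonzero at $0$. Its transform thus has modulus at least $c|t|^{-\delta}$ for large $|t|$. This transform equals $(2\pi)^{-1}\tilde G_j\star\Psi$, so for any $B>0$ and large $|t|$,

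$$\frac c{(1+|t|)^{\delta}}\le\|\Psi\|_1\max_{|x-t|\le B}|\tilde G_j(x)|+\frac C{(1+|t|)^{\delta}}\int_{|x|>B}(1+|x|)^\delta|\Psi(x)|\,dx .$$

For $B$ large, the last term is absorbed by the left side. Bounded values of $t$ are covered by $\tilde G_j(0)=1$. Hence $\tilde g_j\in\mathcal G(L,\delta,C_*/2)$ for $C_*$ large.

*Step 4: the perturbation.* When $m=2$, the $(1,2)$ entry of (9) defines an operator from $\mathbb L^2([0,1])^2$ to $\mathbb L^2([0,2])$. It is the sum of an isomorphism and a compact operator, so its range has finite codimension.

The real functions $v\in\mathbb L^2([0,2])$ with $V=0$ on $\Lambda$ form a space of infinite dimension. Indeed, since $J\alpha<2$, we can prescribe $v$ on $(J\alpha,2]$, correct it on $[0,J\alpha]$ by Step 2, and take the real part. Hence the real $u\in\mathbb L^2([0,1])^2$ with $F\wedge U=0$ on $\Lambda$ also form a space of infinite dimension. For such a $u$, the vector $U(z_{j,q})$ is proportional to $F(z_{j,q})$ whenever $z_{j,q}\in\Lambda$. Thus $w_j\cdot U$ vanishes there.

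Fix an integer $R>\max(\delta,s)+3$. We choose a nonzero $u$ in this space that satisfies finitely many further linear conditions:

- for each $j$, the function $w_j\cdot U$ vanishes, with multiplicity, at the zeros of $H_j$ other than the $z_{j,q}$ with $|q|\ge q_0$,
- $U$ vanishes at $0$ to order $R+1$.

We then replace $u$ by its $R$-th primitive, whose transform is $U/(iz)^R$. The new $u$ is real, nonzero, supported in $[0,1]$ and of class $\mathcal C^{R-1}$, and $\int u=0$. It satisfies

$$|U(z)|\le C(1+|z|)^{-R}(1+|e^{-iz}|).$$

Since $H_j(0)=1$, the vanishing at the zeros of $H_j$ is unaffected. Together with Step 3, this shows that

$$E_j=\frac{(w_j\cdot U)\,\tilde G_j}{H_j}$$

is entire.

*Step 5: conclusion.* By (15), and by the maximum principle in the discs excluded there,

$$|E_j(z)|\le C(1+|z|)^{1-R}\max\big(1,e^{L\operatorname{Im}z}\big),\qquad z\in\mathbb C .$$

By Lemma 1(ii), $E_j$ is the transform of a real function $e_j\in\mathcal C^{R-3}(\mathbb R)$ supported in $[0,L]$. We have $\int e_j=E_j(0)=0$. Taylor's formula at $0$ and $L$ gives $|e_j|\le Cg^0\le C\tilde g_j$.

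For small $\gamma>0$, set

$$g_j=\tilde g_j+\gamma e_j,\qquad\tilde f=f+\gamma u .$$

Each $g_j$ is a density on $[0,L]$. It belongs to $\mathcal G(L,\delta,C_*)$ because $|E_j(t)|\le C(1+|t|)^{-\delta}$. Since $f$ is an interior point, $\tilde f\in\mathcal F^s_{p,r}$. Finally,

$$H_jG_j=H_j\tilde G_j+\gamma\,(w_j\cdot U)\tilde G_j=(w_j\cdot\tilde F)\,\tilde G_j$$

for every $j$, which is the required identity. □
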